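# The Bit Rate of Near-Optimal Distributed Kalman–Bucy Filtering on Long Sensor Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many bits per unit time the links of a long sensor chain must carry for its nodes to come within mean-square error $\varepsilon$ of the centralized Kalman–Bucy filter of a linear time-varying system. The model is known, with bounded coefficients, bounded filter covariance $P$ and Lipschitz sensor information. Links are noiseless and instantaneous, and information conveyed by timing is counted. For a chain of $m$ equally informative groups of bounded size, the minimum average rate is
$$(1+o(1))\,\frac{s^2\log_2 m}{4\varepsilon}\qquad(m\to\infty,\ \varepsilon\to0),$$
where $s$, assumed bounded away from zero, is the time average of $\operatorname{tr}(PC^\top R^{-1}CP)^{1/2}$. The lower bound covers nonlinear and event-triggered estimators with any number of rounds of interaction. A clock-driven estimator attains it, and gives the same upper bound on every connected graph of large diameter, with the diameter in place of $m$.

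## 1 Introduction

Distributed state estimation aims to give every node of a sensor network the accuracy of the centralized Kalman–Bucy filter [2], using only exchanges between neighbors [3]. Consensus filters approach this accuracy as their gain tends to infinity. This was shown for time-invariant systems in [4], and is the subject of [1] for the ODEFTC algorithm and linear time-varying (LTV) systems. A remark in [1] explains why it is possible even in large networks: continuous-time links allow arbitrarily many messages in any interval. This leaves open how much communication near-optimality requires.

Known limits for networked estimation concern boundedness of the error [5], its decay exponent for noise-free plants [6], or sensors connected directly to a fusion center [7]. The results closest to ours concern computing a single sum. Yang, Grover and Kar [8] showed that distortion accumulates along a tree, which adds a logarithmic term to the rate. Their bounds match when the distortion is small compared with the variance of one source. A filter operates far from that regime, since its error between updates is comparable with the fresh information of the whole network. At small constant relative error, summing $m$ random signs needs $\Omega(\log m)$ bits of memory in one pass [9], and $\Omega((\log m)/k)$ in $k$ passes [10]. Randomized rounding on a tree gives a cost logarithmic in the diameter [11].

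We obtain the leading term, including its constant, for real-time filtering on a chain with unrestricted interaction. The main contribution is the lower bound. As in [9, 10], the logarithm arises as a sum over spatial scales. The new step shows that, at most scales and for every protocol, the estimates of neighboring block sums are as spread out as independent Gaussian vectors with a common random covariance. Each direction in the range of this covariance costs half a bit per scale, and causality bounds the number of directions from below.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|z|_\Sigma^2=z^\top\Sigma z$. Logarithms are in base 2. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. For a discrete-time martingale $M$, the predictable covariation $\langle M\rangle$ is the sum of the conditional covariance matrices of its increments.

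### 2.2 Distributed Estimators and Their Rate

The $N\ge2$ nodes form a connected undirected graph with node set $\mathcal V$ and diameter $d$. On $[0,T]$, the state $x\in\mathbb R^n$ and the measurements obey
$$dx=A(t)x\,dt+dw,\qquad dy_i=C_i(t)x\,dt+dv_i .$$
The Gaussian initial state and the Wiener processes $w,v_1,\dots,v_N$ are independent. The noise intensities are $W(t)\succeq0$ and $R_i(t)\succ0$. All nodes know the model and the graph, and may use private and shared random seeds.

A *distributed estimator* uses a finite, arbitrarily long list of slots with nondecreasing times. Each slot is assigned to a sender and one of its links. In it, the sender transmits a symbol from a countable alphabet, which is received immediately. Symbols and estimates $\hat x_i(t)$ are arbitrary measurable functions of the node's seeds, its measurements so far, and the symbols on its links so far. Silence may be a symbol, so event triggering on an arbitrarily fine time grid is included.

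Let $\Pi_e$ be the list of all symbols on link $e$, in both directions. The *rate* is
$$\mathcal R=\frac1T\max_e\mathsf H(\Pi_e\mid\text{shared seed}).$$
Any prefix-free encoding uses at least this many expected bits per unit time on its busiest link. Our upper bound counts the bits of an explicit code.

### 2.3 Optimal Centralized Filter

Put $G_i=C_i^\top R_i^{-1}C_i$, $G=\sum_iG_i=C^\top R^{-1}C$ and $K_i=PC_i^\top R_i^{-1}$. The centralized estimate and its error covariance satisfy
$$d\hat x=(A-PG)\hat x\,dt+\sum_iK_i\,dy_i,\qquad \dot P=AP+PA^\top+W-PGP. \tag{1}$$
By orthogonality, the *excess error* of node $i$ is
$$\frac1T\int_0^T\big(\mathbb E|x-\hat x_i|^2-\operatorname{tr}P\big)dt=\frac1T\int_0^T\mathbb E|\hat x-\hat x_i|^2dt .$$
Let $\mathcal R^*(\varepsilon)$ be the infimum of the rates of estimators with excess at most $\varepsilon$ at every node. Define
$$S(t)=\big(P(t)G(t)P(t)\big)^{1/2},\qquad s_T=\frac1T\int_0^T\operatorname{tr}S(t)\,dt .$$

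### 2.4 Assumptions

The following hold for some constant $c_0\ge1$.

**Assumption 1.** $\|A(t)\|,\|W(t)\|,\|P(t)\|\le c_0$ for all $t$.

**Assumption 2.** $\sum_i\big(\sup_t\|G_i(t)\|+\operatorname{Lip}(G_i)\big)\le c_0$.

**Assumption 3.** $T\ge1$ and $s_T\ge1/c_0$.

For a given network, the first two follow from the boundedness, smoothness and uniform observability conditions used in [1]. The plant may be unstable. The assumptions make $P$ Lipschitz and $S$ Hölder continuous, with constants depending only on $n$ and $c_0$.

### 2.5 Auxiliary Results

We use the following consequence of the square function inequality and the convexity lemma in [14].

**Lemma 1.** Let $M_0=0,M_1,\dots,M_f$ be a martingale in $\mathbb R^n$. For a constant $c$ depending only on $n$,
$$\sum_k\mathbb E|M_k-M_{k-1}|^3\le c\,\mathbb E|M_f|^3,\qquad \mathbb E(\operatorname{tr}\langle M\rangle_f)^2\le c\,\mathbb E|M_f|^4 .$$

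## 3 The Minimum Rate for LTV Systems

Call the network a *balanced chain of length $m$* if its nodes split into groups $\mathcal V_1,\dots,\mathcal V_m$ such that:

- consecutive groups are joined by exactly one link, and no other link joins different groups;
- $\sum_{i\in\mathcal V_j}G_i(t)=G(t)/m$ for all $j$ and $t$.

An example is a line along which a fixed pattern of different sensors is repeated. No single node needs to observe the whole state.

**Theorem 1.** For every $\delta>0$ there are $c_1(\delta,n)$, $m_0(\delta,n)$ and $\varepsilon_0(\delta,n,c_0)>0$ such that the following hold under Assumptions 1–3, for all $0<\varepsilon\le\varepsilon_0$.

1. On every connected graph of diameter $d$,
$$\mathcal R^*(\varepsilon)\le(1+\delta)\,\frac{s_T^2\,(\log d+c_1)}{4\varepsilon}.$$
2. On every balanced chain of length $m\ge m_0$, an estimator with excess at most $\varepsilon$ at even one node has rate
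$$\mathcal R\ge(1-\delta)\,\frac{s_T^2\log m}{4\varepsilon}.$$

The thresholds depend on neither $N$ nor $T$, which gives the following joint limit.

**Corollary 1.** Fix $n$ and $c_0$. For balanced chains satisfying Assumptions 1–3, with $m\to\infty$, $\log d/\log m\to1$ and $\varepsilon\to0$,
$$\mathcal R^*(\varepsilon)=(1+o(1))\,\frac{s_T^2\log d}{4\varepsilon}.$$

**Remark 1.** This is the exact worst-case leading term over networks of large diameter $d$. It occurs on every tree of that diameter when identical sensors are placed along a longest path and the other nodes take no measurements. An argument that merges the nodes on each side of one cut cannot give the factor $\log d$, because the merged network has $d=1$ and item 1 applies to it.

**Remark 2.** The estimator for item 1 has a deterministic schedule. Thus, in the setting of Corollary 1, no triggering rule improves the leading term once timing is counted. For a single scalar process, event triggering does save samples [12]. A loss of that advantage for a particular rule in large multi-agent systems was found in [13].

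Section 3.1 constructs the estimator. Sections 3.2–3.5 prove a lower bound for Brownian inputs, and Section 3.6 deduces Theorem 1.

### 3.1 A Clock-Driven Estimator

Fix $\delta\in(0,1/4)$, and put $\tau=(n+3)/\delta$ and $\tilde s(t)=\operatorname{tr}S(t)+\delta/c_0$. The time average of $\tilde s$ is at most $(1+\delta)s_T$. For small $\gamma>0$, divide time into *windows* by
$$T_0=0,\qquad T_{k+1}=T_k+\gamma\tau/\tilde s(T_k). \tag{2}$$
Here and in Section 3.6, asymptotic notation refers to $\gamma\to0$ and depends only on $\delta,n,c_0$. Windows have length $\Theta(\gamma)$, so Riemann sums over them give the time averages of $\operatorname{tr}S$ and $\tilde s$ up to $o(1)$.

Choose a rooted spanning tree of depth at most $d$, and let $\mathcal T_i$ consist of node $i$ and its descendants. A set used as a subscript denotes a sum over that set. Choose positive weights $\pi_i$ with sum one such that $\sup\|G_i\|+\operatorname{Lip}(G_i)\le2c_0\pi_i$. In window $k$, set
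$$\chi_i=\frac{\gamma}{\tilde s(T_k)}\Big(\operatorname{tr}(PG_iP)(T_k)+\pi_i(\delta/c_0)^2\Big).$$
Then $\chi_i=\Theta(\gamma\pi_i)$ and $\chi_{\mathcal V}\le\gamma\tilde s(T_k)$. Between consecutive windows, $\chi_i$ changes by a factor $1+o(1)$.

The quantization steps are $\Delta_i^2=\delta\chi_{\mathcal T_i}/d$, except that the root uses $\Delta_i^2=\delta\chi_{\mathcal V}$. Each node belongs to at most $d$ subtrees other than $\mathcal V$, so
$$\sum_{j\in\mathcal T_i}\Delta_j^2\le2\delta\chi_{\mathcal T_i}. \tag{3}$$

All nodes output the same estimate $\bar x$, and node $i$ keeps a local correction $\zeta_i$. They start from $\bar x(0)=\hat x(0)$ and $\zeta_i(0)=0$. Between transmissions,
$$d\bar x=A\bar x\,dt,\qquad d\zeta_i=(A-PG)\zeta_i\,dt+K_i(dy_i-C_i\bar x\,dt).$$
A *sweep* in a unit direction $u$ runs from the leaves to the root, using randomized rounding as in [11]:

1. Node $i$ forms $z_i=u^\top\zeta_i+\sum_{j\text{ child of }i}\hat z_j$.
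2. It rounds $z_i$ at random, without bias, to an adjacent multiple $\hat z_i$ of $\Delta_i$. It replaces the $u$-component of $\zeta_i$ by $z_i-\hat z_i$, and sends $\hat z_i/\Delta_i$ to its parent.
3. The root's integer is forwarded down the tree, and every node adds $u\hat z_{\rm root}$ to $\bar x$.

Both the flow and the sweeps preserve the identity $\bar x+\zeta_{\mathcal V}=\hat x$.

In window $k$, let $u_1,\dots,u_n$ be orthonormal eigenvectors of $S(T_k)$, with eigenvalues $\lambda_r$. Direction $u_r$ is swept $\lfloor\tau\lambda_r/\tilde s(T_k)\rfloor+1$ times, at equally spaced instants starting at $T_k$. The spacing is at most $\gamma/\lambda_r$.

**Lemma 2.** This estimator has excess at most $(1+n\delta)(1+\delta)\gamma s_T/2+o(\gamma)$. For some $c(\delta,n)$, its rate is at most
$$\frac{(1+\delta)^2s_T+o(1)}{\gamma}\Big(\frac12\log d+c(\delta,n)\Big).$$

*Proof.* Let $\mathcal T=\mathcal T_i$, and let $t_r$ be the time of the last sweep of $u_r$ up to time $t$. Sweeps in orthogonal directions do not affect this component, so
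$$u_r^\top\zeta_{\mathcal T}(t)=\rho_r+\sum_{j\in\mathcal T}\int_{t_r}^tu_r^\top K_j\,dv_j+\int_{t_r}^tu_r^\top\big[(A-PG)\zeta_{\mathcal T}+PG_{\mathcal T}(x-\hat x+\zeta_{\mathcal V})\big]dt'. \tag{4}$$
Here $\rho_r$ is the sum over $\mathcal T$ of the rounding errors in that sweep. These errors are martingale differences with variances at most $\Delta_j^2/4$. Hence (3) gives $\mathbb E\rho_r^2\le\delta\chi_{\mathcal T}/2$.

The finite numbers $M_{\mathcal T}=\sup_{t\le T}(\mathbb E|\zeta_{\mathcal T}(t)|^2)^{1/2}$ therefore satisfy
$$M_{\mathcal T}\le O(\sqrt{\gamma\pi_{\mathcal T}})+O(\gamma)\big(M_{\mathcal T}+\pi_{\mathcal T}(1+M_{\mathcal V})\big).$$
Applying this first to $\mathcal V$ and then to $\mathcal T$ gives $M_{\mathcal T}=O(\sqrt{\gamma\pi_{\mathcal T}})$. The last term of (4) thus has $L^2$ norm $O(\gamma\sqrt{\pi_{\mathcal T}})$. The first two terms are uncorrelated, so for small $\gamma$,
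$$\mathbb E|\zeta_{\mathcal T}(t)|^2\le\frac{n\delta}2\chi_{\mathcal T}+\sum_r\int_{t_r}^tu_r^\top PG_{\mathcal T}Pu_r\,dt'+o(\gamma\pi_{\mathcal T})\le(n+\tau)\chi_{\mathcal T}. \tag{5}$$
For $\mathcal T=\mathcal V$, the $r$th integral is $\lambda_r^2(t-t_r)+o(\gamma)$. Its average over the window is at most $\gamma\lambda_r/2+o(\gamma)$. Averaging over windows gives the bound on the excess.

In a sweep, $\hat z_i$ equals the decrease of $u^\top\zeta_{\mathcal T_i}$. By (5), $\mathbb E(\hat z_i/\Delta_i)^2\le5(n+\tau)d/\delta$, and the factor $d$ is absent at the root. An integer with second moment at most $a^2$, where $a\ge1$, can be sent with at most $\log a+4$ expected bits: send its sign, the lowest $\lceil\log a\rceil$ bits of its modulus, and the quotient in unary.

Each tree link therefore carries at most $\frac12\log d+c(\delta,n)$ expected bits per sweep. A window contains at most $\tau+n\le(1+\delta)\tau$ sweeps, and (2) gives the rate. ∎

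### 3.2 Brownian Inputs and Block Martingales

Fix $\tau>0$ and an $n\times n$ matrix $\Sigma\succ0$. Consider $m$ agents on a line with independent inputs. The input of agent $j$ determines a Brownian motion $X_j$ on $[0,\tau]$ with covariance $t\Sigma$.

Slots have times in $(0,\tau]$. Each symbol is a function of the sender's input and the earlier symbols on its links. The symbols sent by time $t$ are jointly independent of the increments of $(X_j)_j$ after $t$. One agent outputs $\xi(t)$, a function of its input and the symbols on its links up to time $t$. Set
$$\mathcal E=\frac1m\int_0^\tau\mathbb E\Big|\sum_jX_j(t)-\xi(t)\Big|_\Sigma^2dt,\qquad\bar H=\frac1m\sum_e\mathsf H(\Pi_e).$$

**Proposition 1.** As $m\to\infty$, uniformly over all such protocols,
$$\mathcal E+\frac{\bar H}{\log m}\ge\tau\operatorname{tr}\Sigma-\frac n2-o(1).$$

We may assume $\bar H<\infty$. To remove end effects, place independent copies of the line along $\mathbb Z$, joined by silent links. Order the slots by their original index, breaking ties from left to right. Each computation below involves finitely many copies.

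Link $a$ joins agents $a$ and $a+1$. The *block* $J=(a,a+L]$ has boundary links $a$ and $a+L$, and $X_J=\sum_{j\in J}X_j$. We write $\bar{\mathbb E}$ for expectation averaged over the position $a$ modulo $m$.

The next lemma is the standard rectangle property of communication protocols.

**Lemma 3.** Remove a finite set $\Gamma$ of links, and condition on the symbols sent over $\Gamma$ up to a given slot. The inputs of the resulting intervals are then independent. The conditional law of an interval's inputs depends only on the symbols on its boundary, and changes only when it sends one of them.

*Proof.* A given list of symbols occurs exactly when every interval, supplied with its listed incoming symbols, produces its listed outgoing symbols. This is an intersection of one event per interval, each depending only on that interval's inputs. Only an outgoing symbol adds a constraint to such an event. ∎

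Given $\Pi_a$, the transcripts on either side of link $a$ are functions of the inputs on that side. Hence $(\Pi_a)_a$ is a Markov chain. Define
$$h(L)=\frac1m\sum_{a\bmod m}\mathsf H(\Pi_{a+L}\mid\Pi_a).$$
This function is nondecreasing and takes values in $[0,\bar H]$.

Let $\mu_J$ be the martingale, indexed by slots, of conditional means of $X_J(\tau)$ given the symbols on the boundary of $J$. Its value $\mu_J(t)$ at time $t$ is also the conditional mean of $X_J(t)$. By Lemma 3, for disjoint blocks these remain martingales, with the same predictable covariations, in the filtration of all their boundaries. In each slot only the block containing the sender can move. In particular, they are orthogonal.

Fix an integer $q\ge1$ and $\eta\in(0,1)$, and put $t_k=k\tau/q$. Until the end of Section 3.5, $c$ denotes constants depending only on $n,\tau,\Sigma,q,\eta$. Let $\tilde\mu_J$ be the martingale in $(\mathbb R^n)^q$ whose $k$th component collects the increments of $\mu_J$ during $(t_{k-1},t_k]$.

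Take powers of two $b\le L$, and divide $J$ into *base blocks* $B$ of length $b$. Define
$$Z_J=L^{-1/2}\tilde\mu_J,\qquad Y_J=L^{-1/2}\sum_{B\subset J}\tilde\mu_B .$$
Used as random vectors, these symbols denote final values. The vector $Z_J$ is determined by the two boundary transcripts of $J$. The martingale $Y_J$ uses the boundaries of all its base blocks.

Let $Q_J=\operatorname{diag}(Q_{J,1},\dots,Q_{J,q})$ be the final value of $\langle Y_J\rangle$. It is the average of the matrices $Q_B=b^{-1}\langle\tilde\mu_B\rangle$. Let $\Lambda_J$ be the sum of the conditional third absolute moments of the increments of $Y_J$. Finally, set
$$f(L)=\frac4L\sum_{k=1}^q\bar{\mathbb E}|\mu_J(t_k)|^2,\qquad g_b(L)=\bar{\mathbb E}\|Q_J\|_F^2,\qquad D_k=t_k\Sigma-\sum_{k'\le k}Q_{J,k'} .$$

**Lemma 4.** The functions $f$ and $g_b$ are bounded by $c$ and nonincreasing along powers of two. Moreover:

1. $\mathbb E\Lambda_J\le c\sqrt{b/L}$.
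2. $\mathbb E|Y_J-Y_{J+\ell}|^2\le c\ell/L$ if $b$ divides $\ell$ and $0<\ell\le L$.
3. $\bar{\mathbb E}|Y_J-Z_J|^2\le f(b)-f(L)$.
4. If $J^+$ consists of consecutive blocks $J_1,\dots,J_{K_0}$ of length $L$, then
$$\frac1{K_0}\sum_k\bar{\mathbb E}\|Q_{J_k}-Q_{J^+}\|_F^2=g_b(L)-g_b(K_0L).$$
5. $D_k\succeq-U_k$ for symmetric matrices $U_k$ with $\mathbb E\|U_k\|_F^2\le cb/L$.

*Proof.* By Jensen's inequality, the moments of $\mu_B$ are bounded by those of the Gaussian vector $X_B(\tau)$. Lemma 1 then gives $g_b\le c$ and $\mathbb E\Lambda_J\le cL^{-3/2}(L/b)b^{3/2}$, which is item 1. Jensen's inequality also gives $f\le c$. The difference in item 2 consists of $2\ell/b$ orthogonal terms, each of mean square at most $cb/L$.

The vector $\mu_J(t)$ is a conditional expectation of the orthogonal sum $\sum_B\mu_B(t)$. Thus
$$\mathbb E\Big|\sum_B\mu_B(t)-\mu_J(t)\Big|^2=\sum_B\mathbb E|\mu_B(t)|^2-\mathbb E|\mu_J(t)|^2 .$$
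This gives the monotonicity of $f$. It also gives item 3, since passing to increments costs a factor of at most 4. Item 4, and with it the monotonicity of $g_b$, holds because $Q_{J^+}$ is the mean of the $Q_{J_k}$.

For item 5, put $X=X_B(\tau)$ and condition on the boundary symbols of $B$. The process
$$b^{-1}\big(\mathbb E[XX^\top\mid\cdot\,]-b\tau\Sigma-\mu_B\mu_B^\top+\langle\mu_B\rangle\big)$$
is a centered martingale that moves only when $B$ sends. Its second moment is at most $c$ by Lemma 1. At time $t$ the conditional covariance of $X$ is at least $b(\tau-t)\Sigma$, so the process is at least $b^{-1}\langle\mu_B\rangle-t\Sigma$. Let $U_k$ be the average of these $L/b$ orthogonal martingales at time $t_k$. ∎

### 3.3 Small Error Requires Large Rank

Let $r_J$ be the number of eigenvalues of $Q_J$ that exceed $\eta$, and put
$$E_*=\tau\operatorname{tr}\Sigma-\frac n2-nq\eta-\frac{2\tau^2}q\operatorname{tr}\Sigma^2 .$$

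**Lemma 5.** If $L\le m$, then $\mathcal E+\frac12\bar{\mathbb E}\,r_J\ge E_*-c\sqrt{b/L}$.

*Proof.* Put $\operatorname{err}(B)=\int_0^\tau\mathbb E|X_B(t)-\mu_B(t)|_\Sigma^2dt$, which is at most $cb$. Consider disjoint blocks in one copy of the line, none containing the output agent. Condition on their boundary symbols up to time $t$ and on all inputs outside them. This fixes $\xi(t)$, and their conditional variances add by Lemma 3. Hence their errors sum to at most $m\mathcal E$.

Of the $m$ positions of a block of length $b$, at most $2b$ contain the output agent or meet two copies. The others split into $b$ families of disjoint blocks. The average of $\operatorname{err}(B)/b$ over positions is therefore at most $\mathcal E+cb/m$.

The integrand of $\operatorname{err}(B)/b$ equals $\operatorname{tr}\big[\Sigma(t\Sigma-b^{-1}\mathbb E\langle\mu_B\rangle_t)\big]$. On $(t_{k-1},t_k]$, its average over positions is at least $\bar{\mathbb E}\operatorname{tr}(\Sigma D_k)-(\tau/q)\operatorname{tr}\Sigma^2$. Since $D_0=0$ and $\bar{\mathbb E}\operatorname{tr}(\Sigma D_q)\ge0$, we obtain
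$$\mathcal E+\frac{cb}m\ge\frac\tau q\sum_{k=0}^{q-1}\bar{\mathbb E}\operatorname{tr}(\Sigma D_k)-\frac{\tau^2}q\operatorname{tr}\Sigma^2. \tag{6}$$

Take squared Frobenius norms in $D_k+Q_{J,k}=D_{k-1}+(\tau/q)\Sigma$ and sum over $k$:
$$\frac\tau q\sum_{k=0}^{q-1}\operatorname{tr}(\Sigma D_k)+\frac{\tau^2}{2q}\operatorname{tr}\Sigma^2=\frac12\|D_q\|_F^2+\frac12\|Q_J\|_F^2+\sum_{k=1}^q\operatorname{tr}(D_kQ_{J,k}). \tag{7}$$
Since $Q_{J,k}\succeq0$, item 5 of Lemma 4 and the Cauchy–Schwarz inequality bound the mean of the last sum below by $-c\sqrt{b/L}$.

Apply $\lambda^2/2\ge\lambda-1/2$ to the eigenvalues of $D_q$ and to the eigenvalues of $Q_J$ above $\eta$. Apply $\lambda^2/2\ge\lambda-\eta$ to the others. This gives
$$\tfrac12\|D_q\|_F^2+\tfrac12\|Q_J\|_F^2\ge\operatorname{tr}D_q+\operatorname{tr}Q_J-\frac{n+r_J}2-nq\eta .$$
Finally, $\operatorname{tr}D_q+\operatorname{tr}Q_J=\tau\operatorname{tr}\Sigma$. Substituting into (7) and (6) proves the lemma. ∎

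### 3.4 The Entropy Cost of Rank

The next lemma, proved in the Appendix, shows that interaction cannot steer martingales with small increments and prescribed covariations to prescribed points.

**Lemma 6.** Given $\sigma,p>0$, there is $\Lambda_0=\Lambda_0(\sigma,p,nq)>0$ with the following property. Let $Y_1,\dots,Y_K$ be martingales in $\mathbb R^{nq}$, starting at zero, for a common filtration with finitely many steps. At each step, at most one of them, specified in advance, moves. Let $Q_k$ be the final value of $\langle Y_k\rangle$, and $\Lambda_k$ the sum of the conditional third absolute moments of its increments. Then, for deterministic $y_k$ and $0\preceq\hat Q_k\preceq pI$,
$$\mathbb P\big(\Lambda_k\le\Lambda_0,\ \|Q_k-\hat Q_k\|\le\sigma^2,\ |Y_k-y_k|\le2\sigma\ \text{ for all }k\big)\le\prod_k\frac{2e^33^{nq/2}}{\det(I+\hat Q_k/\sigma^2)^{1/2}} .$$

We apply it to two grids of links that are slightly shifted from each other. They determine almost the same block estimates, so they must share the information in those estimates.

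**Lemma 7.** Let $p$ be a positive integer with $\sigma^2:=p2^{-p}\le\eta/2$. There are a power of two $K_0$ and a constant $c_p$, independent of $m$, $b$, $L$ and the protocol, such that for $b\le2^{-p}L$,
$$2h(L)-h(2^{-p}L)-h(L/2)\ge\log\frac1\sigma\,\Big(\bar{\mathbb E}\,r_J-\frac cp-c_p\,\psi(b,L)\Big)-c,$$
where
$$\psi(b,L)=\sqrt{b/L}+f(b)-f(L)+g_b(L)-g_b(K_0L).$$

*Proof.* Let $\mathcal N$ be a finite $\sigma^2/2$-net, in operator norm, of $\{0\preceq Q\preceq pI\}$. Choose a power of two $K_0\ge\log|\mathcal N|$, and let $K$ be a multiple of $K_0$. With $\ell=2^{-p}L$, consider the grids
$$\Gamma=\{a+kL:0\le k\le K\},\qquad\Gamma'=\Gamma+\ell .$$
By the Markov property, the entropy of either grid, averaged over $a$, is $\bar H+Kh(L)$. That of their union is $\bar H+(K+1)h(\ell)+Kh(L-\ell)$. Since $L-\ell\ge L/2$,
$$\frac1m\sum_{a\bmod m}\mathsf I(\Pi_\Gamma;\Pi_{\Gamma'})\le\bar H+K\big(2h(L)-h(\ell)-h(L/2)\big). \tag{8}$$

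Let $J_1,\dots,J_K$ be the blocks between the links of $\Gamma$, and index their variables by $k$. Put $Z_k'=Z_{J_k+\ell}$. Then $(Z_k)_k$ is a function of $\Pi_\Gamma$, and $(Z'_k)_k$ is a function of $\Pi_{\Gamma'}$.

Group the blocks into runs $J^+$ of $K_0$ consecutive blocks. Give each block of a run the same label $\hat Q_k\in\mathcal N$, a point nearest to $Q_{J^+}$. Call block $k$ *good* if
$$\Lambda_k\le\Lambda_0,\qquad\|Q_k-\hat Q_k\|\le\sigma^2,\qquad|Y_k-Z_k|\le\sigma,\qquad|Z_k-Z_k'|\le\sigma .$$
The second condition holds whenever $\|Q_{J^+}\|\le p$ and $\|Q_k-Q_{J^+}\|\le\sigma^2/2$. For the fourth, Lemma 4 gives
$$\bar{\mathbb E}|Z_k-Z_k'|^2\le c2^{-p}+6(f(b)-f(L)).$$
By Markov's inequality and Lemma 4, the expected fraction of bad blocks, averaged over $a$, is at most
$$c/p+c_p\,\psi(b,L). \tag{9}$$

Let $\Theta$ record the labels and the set of good blocks. Then $\mathsf H(\Theta)\le2K$. Let $\mathbb P$ be the joint law of $(\Pi_\Gamma,\Theta)$ and $\Pi_{\Gamma'}$, and let $\mathbb Q$ be the product of these two marginals. Let $\mathcal A$ be the event that $|Z_k-Z_k'|\le\sigma$ for every block marked good by $\Theta$. By definition, $\mathbb P(\mathcal A)=1$.

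Under $\mathbb Q$, condition on $\Pi_{\Gamma'}$. This fixes the points $y_k=Z_k'$ and leaves $(\Pi_\Gamma,\Theta)$ with its original law. On the original probability space, the conditions $\Theta=\theta$ and $|Z_k-y_k|\le\sigma$ for all good $k$ imply the event of Lemma 6 for those blocks. Their $Y_k$ satisfy the hypotheses of that lemma in the filtration of the base block boundaries. Hence
$$\mathbb Q(\Theta=\theta,\mathcal A)\le F(\theta):=\prod_{k\text{ good}}c\,\det(I+\hat Q_k/\sigma^2)^{-1/2}.$$
Data processing for relative entropy now gives
$$\mathsf I(\Pi_\Gamma,\Theta;\Pi_{\Gamma'})\ge\sum_\theta\mathbb P(\theta)\log\frac{\mathbb P(\theta)}{F(\theta)}=\mathbb E\log\frac1{F(\Theta)}-\mathsf H(\Theta).$$
For a good block, $\hat Q_k$ has at least $r_{J_k}$ eigenvalues that are at least $\eta/2$. Removing $\Theta$ from the mutual information costs at most $\mathsf H(\Theta)$, so
$$\mathsf I(\Pi_\Gamma;\Pi_{\Gamma'})\ge\log\frac1\sigma\;\mathbb E\sum_{k\text{ good}}r_{J_k}-cK .$$
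Average over $a$, and use (9) with $r_{J_k}\le nq$. Comparing with (8), dividing by $K$ and letting $K\to\infty$ proves the lemma. ∎

### 3.5 Proof of Proposition 1

Let $\nu=\lfloor\log m\rfloor$ and $\omega=\lfloor\sqrt\nu\rfloor$, with $m$ large enough that $\omega\ge p$. For $2\omega\le j\le\nu$, take
$$L_j=2^j,\qquad b_j=2^{\omega(\lfloor j/\omega\rfloor-1)},$$
so that $2^\omega\le L_j/b_j<2^{2\omega}$.

Since $f$ is bounded and monotone, the differences $f(b_j)-f(L_j)$ sum to at most $2c\omega$. For each value of $b$, the differences $g_b(L_j)-g_b(K_0L_j)$ sum to at most $c\log K_0$. At most $\nu/\omega+1$ values of $b$ occur. Therefore
$$\sum_j\psi(b_j,L_j)=o(\nu),$$
uniformly over protocols.

The left sides in Lemma 7 telescope, and their sum over $j$ is at most $(p+1)\bar H$. We may assume $\mathcal E<E_*$. Lemma 5 gives $\bar{\mathbb E}\,r_J\ge2(E_*-\mathcal E)-o(1)$ at each of the $(1-o(1))\log m$ scales. Since $\log(1/\sigma)=(p-\log p)/2$, summing yields
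$$\frac{\bar H}{\log m}\ge E_*-\mathcal E-\frac{c\log p}p-o(1).$$
Let $m\to\infty$, then $p\to\infty$, then $\eta\to0$, and finally $q\to\infty$. ∎

### 3.6 Proof of Theorem 1

It suffices to prove both items with $\delta$ replaced by a quantity that tends to zero with $\delta$ for fixed $n$.

For item 1, take $\gamma=2\varepsilon/\big((1+n\delta)(1+2\delta)s_T\big)$ in Lemma 2. Since $s_T\ge1/c_0$, the excess is at most $\varepsilon$ for small $\varepsilon$, and the rate has the stated form.

For item 2, use $\tau$ and the windows (2) of Section 3.1. Choose $\delta_1>0$ such that
$$n\delta_1\tau\le1,\qquad(1+1/\delta)\,n\delta_1^2\tau^2\le1 .$$
Choose a finite set of positive definite matrices that approximates every matrix in $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\}$ within $\delta_1/2$. Take $m_0$ so that, for all matrices in this set and all $m\ge m_0$, the $o(1)$ in Proposition 1 is at most 1. This choice depends only on $\delta$ and $n$.

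Treat each group of the chain as one agent. Its noise term has intensity $S^2/m$, so
$$\sum_{i\in\mathcal V_j}K_i\,dv_i=m^{-1/2}S\,d\beta_j$$
for independent standard Brownian motions $\beta_j$ in $\mathbb R^n$. Where $S$ is singular, we complete $\beta_j$ with independent auxiliary noise.

Fix a window $(T_k,T_{k+1}]\subset[0,T]$. Let $\mathcal H_k$ be generated by the whole trajectory of $x$, all seeds, and all noises up to $T_k$. Given $\mathcal H_k$, the agents' remaining inputs are their noise increments, which are independent. The slots in this window thus form a protocol as in Section 3.2.

Let $\Psi$ be the transition matrix of $A-PG$. By (1), $\hat x(t)$ is an $\mathcal H_k$-measurable vector plus
$$m^{-1/2}\sum_j\int_{T_k}^t\Psi(t,t')S(t')\,d\beta_j(t'). \tag{10}$$
For small $\gamma$, some $\Sigma$ in our finite set satisfies $\|\Psi(t,t')S(t')/\tilde s(T_k)-\Sigma\|\le\delta_1$ throughout the window.

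Measure time from $T_k$ in units of $\gamma/\tilde s(T_k)$, and let $\tilde\beta_j$ be the rescaled standard Brownian motions. After division by $\sqrt{\gamma\tilde s(T_k)}$, expression (10) differs from $m^{-1/2}\Sigma\sum_j\tilde\beta_j$ by at most $n\delta_1^2\tau$ in mean square. With $X_j=\Sigma^{1/2}\tilde\beta_j$, the estimate of the accurate node $i$ therefore gives an output whose conditional error $\mathcal E$ satisfies
$$\mathbb E\,\mathcal E\le\frac{1+\delta}{\gamma^2}\int_{T_k}^{T_{k+1}}\mathbb E|\hat x-\hat x_i|^2dt+1 .$$

Let $\Pi_e^k$ be the symbols on link $e$ in this window. Apply Proposition 1 conditionally on $\mathcal H_k$ and take expectations:
$$\frac{1+\delta}{\gamma^2}\int_{T_k}^{T_{k+1}}\mathbb E|\hat x-\hat x_i|^2dt+\frac{\sum_e\mathsf H(\Pi_e^k\mid\mathcal H_k)}{m\log m}\ge\tau\frac{\operatorname{tr}S(T_k)}{\tilde s(T_k)}-\frac n2-3 .$$
The sum is over the $m-1$ links between groups. By (2) and the choice of $\tau$, the right side is at least
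$$\gamma^{-1}(T_{k+1}-T_k)\big(\operatorname{tr}S(T_k)-\delta\tilde s(T_k)\big).$$

The shared seed and all earlier symbols are $\mathcal H_k$-measurable. The chain rule therefore gives $\sum_k\mathsf H(\Pi_e^k\mid\mathcal H_k)\le T\mathcal R$. Summing over windows, we obtain for all small $\gamma$
$$(1+\delta)\varepsilon+\frac{\gamma^2\mathcal R}{\log m}\ge(1-3\delta)\gamma s_T .$$
The choice $\gamma=2(1+\delta)\varepsilon/\big((1-3\delta)s_T\big)$ is admissible for $\varepsilon\le\varepsilon_0$. It yields
$$\mathcal R\ge\frac{(1-3\delta)^2}{1+\delta}\cdot\frac{s_T^2\log m}{4\varepsilon}.\qquad∎$$

## 4 Example

Consider a scalar state with $A=0$, $W=1$ and $P(0)=1$, observed by a line of $N$ sensors with $C_i=1$ and $R_i=N$. Then $G=P=s_T=1$, and Corollary 1 gives
$$\mathcal R^*(\varepsilon)=(1+o(1))\frac{\log N}{4\varepsilon}.$$

For this system, ODEFTC [1] with consensus gain $\kappa$ reads
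$$d\hat x_i=dy_i-\hat x_i\,dt+\kappa\sum_{j\sim i}(\hat x_j-\hat x_i)\,dt .$$
The mean of the $\hat x_i$ is the centralized estimate. A Laplacian mode with eigenvalue $\lambda>0$ has noise intensity $N$ and decay rate $1+\kappa\lambda$. The stationary excess, averaged over nodes, is therefore
$$\sum_{\lambda>0}\frac1{2(1+\kappa\lambda)}\ge\frac1{2(1+\kappa\pi^2/N^2)} .$$
An excess $\varepsilon\le1/4$ requires $\kappa\ge N^2/(4\pi^2\varepsilon)$. A stable explicit Euler implementation needs a step below $1/\kappa$. It thus makes at least order $N^2/\varepsilon$ real-valued exchanges per link and unit time, whereas order $(\log N)/\varepsilon$ bits suffice.

**Remark 3.** Our proofs do not use the main theorem of [1], whose explicit gain threshold needs a correction. Take a star with five nodes, $A=1$, $W=3$ and $R_i=1$, with $C_i=1$ at one leaf and $C_i=0$ elsewhere. The stationary covariance is $P=3$, and the threshold stated there is $\kappa_0=1/2$. The limiting error matrix is symmetric. Its quadratic form at the indicator vector of the four other nodes is $4-3\kappa$, so it is unstable for every $\kappa<4/3$.

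## 5 Conclusions

On long balanced chains with groups of bounded size, coming within a small $\varepsilon$ of the Kalman–Bucy filter costs $s_T^2\log d/(4\varepsilon)$ bits per link and unit time, to leading order. No network of the same large diameter costs more. The plant enters only through $s_T$, and neither interaction nor event triggering improves on a fixed schedule of scalar sweeps.

The rate is a time average, and the upper bound uses instantaneous links. The lower bound also applies to links with delays, since our model can simulate them. We have not estimated $m_0$, and the exact rate on graphs with many cycles or with unbalanced sensors remains open.

## Appendix: Proof of Lemma 6

We use Lindeberg's replacement argument to build a supermartingale from the heat kernel. Consider one index $k$ and omit it. Let
$$\varphi(z,V)=\det(V)^{-1/2}\exp\big(-\tfrac12z^\top V^{-1}z\big),\qquad V_j=\hat Q+2\sigma^2I-\langle Y\rangle_j,$$
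where $j$ counts steps. On $\{V\succeq\sigma^2I\}$, the third derivatives of $\varphi$ in $z$ are bounded in terms of $\sigma$ and $nq$.

Let the $j$th increment of $Y$ have conditional covariance $\Xi_j$ and conditional third absolute moment $\lambda_j$. Both are predictable, as is $V_j$. Suppose $V_j\succeq\sigma^2I$, and let $\Upsilon$ be a centered Gaussian vector with covariance $\Xi_j$. Gaussian convolution gives
$$\mathbb E\,\varphi(z+\Upsilon,V_j)=\varphi(z,V_{j-1}).$$
The increment and $\Upsilon$ have the same first two moments, and $\mathbb E|\Upsilon|^3\le3(\operatorname{tr}\Xi_j)^{3/2}\le3\lambda_j$. Write $\varphi_j=\varphi(Y(j)-y,V_j)$. Taylor's theorem gives a constant $c'=c'(\sigma,nq)$ such that
$$\mathbb E[\varphi_j\mid\text{past}]\le\varphi_{j-1}+c'\lambda_j .$$

Put $\alpha=\det(\hat Q+2\sigma^2I)^{-1/2}$. Define
$$M_j=(\varphi_j+\alpha)\exp\Big(-\frac{c'}\alpha\sum_{j'\le j}\lambda_{j'}\Big)$$
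while $V_j\succeq\sigma^2I$, and $M_j=0$ afterwards. This stopping is predictable, and
$$\varphi_{j-1}+\alpha+c'\lambda_j\le(\varphi_{j-1}+\alpha)\,e^{c'\lambda_j/\alpha}.$$
Hence $M$ is a nonnegative supermartingale with $M_0\le2\alpha$.

Choose $\Lambda_0=(p+2\sigma^2)^{-nq/2}/c'$, so that $c'\Lambda_0\le\alpha$. On the event in the lemma, the final $V$ lies between $\sigma^2I$ and $3\sigma^2I$. The final value of $M$ is then at least $e^{-3}(3\sigma^2)^{-nq/2}$.

At each step at most one of the $K$ supermartingales changes, so their product is also a supermartingale. Markov's inequality bounds the probability of the event by
$$\prod_k2e^3(3\sigma^2)^{nq/2}\det(\hat Q_k+2\sigma^2I)^{-1/2},$$
which is at most the stated product. ∎
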